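\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Admissible Thresholding: Minimal Complete Classes\\ for Combining $p$-Values under Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Methods for combining $p$-values are usually compared under the Gaussian mixture $(1-\epsilon)N(0,1)+\epsilon N(\mu,1)$, by asymptotic criteria or by simulation. This paper finds all admissible tests for that model, for every number $n$ of $p$-values and every level. A test is admissible if and only if it rejects when either an omnibus soft-thresholding test of the $z$-scores or a generalized Bayes test rejects. For $n\ge3$ it follows that Fisher's combination is inadmissible, and so is every TFisher test that does not reduce to the minimal $p$-value. Among convex sums that discard large $p$-values, only soft-thresholding of the $z$-scores survives. The loss is of first order. For large $n$ we construct an admissible test that has strictly higher power than a given monotone TFisher test at every $(\epsilon,\mu)$, and we find the sharp uniform gain in Pitman efficiency, which is unbounded as the truncation level decreases. We also find the minimal complete class when the effect sizes have an arbitrary distribution. It is generated by soft-thresholding statistics, and it contains the soft TFisher tests but excludes hard and rank truncation. Finally, we give an exact formula, computable in $O(n^3)$ operations, for the $p$-value of the soft-thresholding omnibus test oTFisher.

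\section{Introduction}

In meta-analysis and in set-based association studies, independent $p$-values $P_1,\dots,P_n$ are merged into one test of the hypothesis that none of them carries a signal. The standard rule of \citet{Fisher} rejects for large values of $-\sum_i\log P_i$. When most of the inputs are noise, it is natural to leave the large $p$-values out. The truncated product method (TPM) keeps those below a cutoff \citep{Zaykin}, and the rank truncated product (RTP) keeps the $k$ smallest \citep{Dudbridge}. \citet{Zhang} introduced the TFisher family, which up to a factor of 2 is
\begin{equation}\label{eq.TF}
\sum_{i=1}^n\log(\tau_2/P_i)\,I(P_i\le\tau_1),\qquad 0<\tau_1\le1,\quad \tau_2>0 .
\end{equation}
They argued that soft-thresholding, $\tau_1=\tau_2$, is the right way to truncate, in analogy with de-noising \citep{Donoho}. Their evidence consists of local optimality for asymptotic criteria within the family (\ref{eq.TF}), together with numerical comparisons. Other asymptotic criteria do not separate the methods. For fixed $n$ and growing studies, Fisher's rule is Bahadur optimal \citep{Littell}, and so are both TPM and soft TFisher \citep{Fang}.

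We ask whether exact power singles out soft-thresholding when all tests are allowed to compete. The classical tool for such a question is admissibility. For normal inputs with unrestricted nonnegative means, the admissible tests are those with convex monotone acceptance regions \citep{Birnbaum,Stein,Eaton,Marden85}. Fisher's rule, soft TFisher and RTP all pass this requirement, although Fisher's rule can fail for noncentral $t$ inputs \citep{Marden85}. However, the signal detection literature studies a smaller model, in which the inputs are i.i.d.\ from a Gaussian mixture \citep{Ingster,DJ}. General complete class theorems describe admissible tests as generalized Bayes tests that also reject outside a convex set \citep{Farrell,Marden82,BM}. Which convex sets can occur depends on the model. Our main observation is that, for the mixture model, they are exactly the acceptance regions of omnibus soft-thresholding tests.

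This observation gives the minimal complete class for signal detection (Theorem~\ref{thm.sig}). It shows that an admissible test can discard large $p$-values only through soft-thresholding, and that the thresholding must act on the $z$-scores rather than on $-\log P_i$ (Theorem~\ref{thm.flat}). In particular, Fisher's rule is inadmissible for every $n\ge3$. For large $n$ we construct tests that dominate Fisher's rule, TPM and soft TFisher exactly, with a gain that does not vanish in the limit (Theorem~\ref{thm.gain}).

If the effect sizes are drawn from an arbitrary distribution, the minimal complete class is larger, but it is still generated by soft-thresholding (Theorem~\ref{thm.gen}). In that model the preference of \citet{Zhang} holds in an exact form: soft TFisher and its omnibus version oTFisher are admissible, whereas TPM and RTP are not. The $p$-value of oTFisher has been calculated by a normal approximation, which can be inaccurate for small $n$ and small levels \citep{Fang}. The geometry of soft-thresholding yields an exact formula (Theorem~\ref{thm.null}).

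Section~\ref{sec.form} defines the tests and the hypotheses. Section~\ref{sec.null} gives the null distribution of oTFisher. Admissibility is studied for general effect sizes in Section~\ref{sec.gen} and for signal detection in Section~\ref{sec.sig}. Section~\ref{sec.power} quantifies the gain in power, and Section~\ref{sec.disc} discusses limitations. All proofs are in the Supplementary Materials.

\section{Thresholding Tests and Hypotheses}\label{sec.form}

\subsection{Soft-Thresholding}

The input statistics are $X_1,\dots,X_n$ with $n\ge2$, and $P_i=\bar\Phi(X_i)$. Here $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$. The function $L(x)=-\log\bar\Phi(x)$ is increasing and strictly convex, with $L(x)\sim\Phi(x)$ as $x\to-\infty$ and $L(x)\sim x^2/2$ as $x\to\infty$. We write the TFisher statistic (\ref{eq.TF}) as $\sum_i\psi_0(X_i)$.

For $x\in\R^n$ define the soft-thresholding statistics
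\[
W_t(x)=\sum_{i=1}^n(x_i-t)_+\quad(t\in\R),\qquad W_{-\infty}(x)=\sum_{i=1}^nx_i .
\]
A \emph{soft region} is any intersection of sets $\{W_t\le w\}$, that is, the acceptance region of an omnibus soft-thresholding test. The minimal $p$-value test accepts on $\{W_t\le0\}$, and Stouffer's test accepts on $\{W_{-\infty}\le w\}$. Soft TFisher applies $W_t$, with $t=-\log\tau$, to the vector $Y=(-\log P_i)_{i\le n}$ instead of $X$.

Let $x(I)=\sum_{i\in I}x_i$, and let $S_k(x)=\max_{|I|=k}x(I)$ be the sum of the $k$ largest coordinates. For $b_1\ge\dots\ge b_n$ put $B_k=b_1+\dots+b_k$ and
\[
K_b=\{x: S_k(x)\le B_k,\ k=1,\dots,n\}.
\]
This is the set of vectors weakly majorized by $b$. The following lemma is a form of the classical duality between partial sums and the functions $(x-t)_+$ \citep{MOA}.

\begin{lemma}\label{lem.soft}
The nonempty soft regions are $\R^n$, the half-spaces $\{W_{-\infty}\le w\}$, and the sets $K_b$. For finite $t_j$, a nonempty intersection $\bigcap_j\{W_{t_j}\le w_j\}$ equals $K_b$ with $B_k=\inf_j(w_j+kt_j)$.
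\end{lemma}

\subsection{Hypotheses}

Under $H_0$ the $X_i$ are i.i.d.\ $N(0,1)$. The \emph{general} alternative is
\begin{equation}\label{eq.gen}
H_1:\ X_i\overset{\rm i.i.d.}{\sim}\int N(\mu,1)\,G(d\mu),\qquad G\ne\delta_0\text{ a distribution on }[0,\infty).
\end{equation}
The \emph{signal detection} alternative is the special case
\begin{equation}\label{eq.sig}
H_1:\ X_i\overset{\rm i.i.d.}{\sim}(1-\epsilon)N(0,1)+\epsilon N(\mu,1),\qquad 0<\epsilon\le1,\quad\mu>0.
\end{equation}
We write $\theta$ for $G$ or $(\epsilon,\mu)$, and $\Lambda_\theta$ for the likelihood ratio of the sample. A test is a measurable function $\phi:\R^n\to[0,1]$ of size $\alpha=E_0\phi\in(0,1)$. Tests that agree almost everywhere are identified. A test $\phi'$ is \emph{at least as good as} $\phi$ if $E_0\phi'\le E_0\phi$ and $E_\theta\phi'\ge E_\theta\phi$ for all $\theta$. It \emph{dominates} $\phi$ if, in addition, one of these inequalities is strict. A test is \emph{admissible} if no test dominates it.

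\section{Omnibus Distribution Under $H_0$}\label{sec.null}

The soft oTFisher statistic is the smallest of the $p$-values of $W_{t_j}(Y)$ over a grid $t_j=-\log\tau_j\ge0$. Suppose its observed value is $u<1$, and let $w_j=\inf\{w\ge0:P_0(W_{t_j}(Y)>w)\le u\}$. By Lemma~\ref{lem.soft}, the omnibus $p$-value is $P_0(Y\notin K_b)$, where $B_k=\min_j(w_j+kt_j)$. Here $b_n\ge0$.

For $i\le j$ let $r=j-i+1$, and let $\bar b_{ij}$ be the mean of $b_i,\dots,b_j$. Starting from $V_{ii}=1$ and $C_{j+1,j}=1$, define
\begin{align}
V_{ij}&=\sum_{k=1}^{r-1}\binom{r-2}{k-1}(\bar b_{i,i+k-1}-\bar b_{i+k,j})\,V_{i,i+k-1}V_{i+k,j}\qquad(r\ge2),\label{eq.V}\\
C_{ij}&=-\sum_{k=1}^{r}\binom{r-1}{k-1}V_{i,i+k-1}\,C_{i+k,j}.\label{eq.C}
\end{align}

\begin{theorem}\label{thm.null}
If the $P_i$ are i.i.d.\ uniform and $b_1\ge\dots\ge b_n\ge0$, then
\[
P(Y\notin K_b)=-\sum_{k=1}^n\binom nk C_{1k}\,e^{-B_k}.
\]
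\end{theorem}

Given $b$, the calculation takes $O(n^3)$ arithmetic operations, whatever the level and the size of the grid. For $n=2$ it gives $2e^{-b_1}+(b_1-b_2-1)e^{-b_1-b_2}$. For a single threshold, $b=(w+t,t,\dots,t)$, it reduces to $e^{-w}\sum_{k=1}^nP\{{\rm Bin}(n,\tau)\ge k\}\,w^{k-1}/(k-1)!$, in agreement with \citet{Zhang}.

\section{Admissibility Under General $H_1$}\label{sec.gen}

In this section the distribution of the effect sizes is unrestricted.

\begin{theorem}\label{thm.gen}
A test is admissible under (\ref{eq.gen}) if and only if it is nonrandomized with an acceptance region of the form
\begin{equation}\label{eq.Agen}
A=\bigcap_j\Big\{x:\sum_{i=1}^n\psi_j(x_i)\le w_j\Big\},\qquad\psi_j:\R\to\R\text{ convex and nondecreasing}.
\end{equation}
The intersection may be infinite, and each sum can be taken to be a nonnegative combination of at most $n$ statistics $W_t$. Every other test is dominated by a test of this form.
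\end{theorem}

Thus the admissible tests are the omnibus tests over nonnegative combinations of soft-thresholding statistics. This requires convexity in the empirical distribution of the inputs, which is stronger than convexity in $x$.

\begin{corollary}\label{cor.gen}
Under (\ref{eq.gen}) the following hold.
\begin{enumerate}
\item[(a)] The TFisher test that rejects when (\ref{eq.TF}) exceeds $w$ is admissible if and only if $\tau_1=\tau_2$, or $\tau_1=1$, or it coincides with a minimal $p$-value test. Every soft oTFisher test is admissible.
\item[(b)] The RTP test with $2\le k<n$ is inadmissible.
\item[(c)] A test that rejects when some ordered $p$-value falls below its own critical value is inadmissible, unless it is a minimal $p$-value test.
\end{enumerate}
\end{corollary}

Part (c) covers the Simes test and the one-sided higher criticism and Berk--Jones tests. The negative statements in (a) and (c) need only the classical convexity and monotonicity argument of \citet{Birnbaum}. Part (b) is beyond that argument, because the RTP acceptance region is convex and monotone.

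\section{Admissibility for Signal Detection}\label{sec.sig}

\subsection{The Minimal Complete Class}

For $\theta=(\epsilon,\mu)$ in the closed set $\Theta=[0,1]\times[0,\infty)$, define
\[
a_k(\theta)=\epsilon^{k-1}(1-\epsilon)^{n-k}e^{-k\mu^2/2},\qquad
R_\theta(x)=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}a_{|I|}(\theta)\,\frac{e^{\mu x(I)}-(1-\mu)_+}{\mu},
\]
where the values on the boundary of $\Theta$ are defined by continuity. For $\epsilon\mu>0$, the function $R_\theta$ differs from $\Lambda_\theta/(\epsilon\mu)$ by a constant. It is convex and strictly increasing in $x$, and it is positive when $\mu\ge1$. For a measure $\pi$ on $\Theta$ that is finite on compact sets, the \emph{generalized Bayes statistic} is
\[
T_\pi(x)=\int R_\theta(x)\,\pi(d\theta)\in(-\infty,\infty].
\]

\begin{theorem}\label{thm.sig}
A test is admissible under (\ref{eq.sig}) if and only if it is nonrandomized with an acceptance region of the form
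\begin{equation}\label{eq.Asig}
A=K\cap\{T_\pi\le c\},
\end{equation}
where $K$ is a soft region, $c\in\R$, and $\pi$ may be zero. The representation can be chosen so that $T_\pi$ is finite in the interior of $K$. Every other test is dominated by a test of this form.
\end{theorem}

In particular, every omnibus soft-thresholding test of the $z$-scores is admissible. The proof shows that no other test is even at least as good as (\ref{eq.Asig}). Hence these tests remain admissible under (\ref{eq.gen}), and the tests excluded by Corollary~\ref{cor.gen} are excluded here as well.

\subsection{Uniqueness of Soft-Thresholding}

Let $A$ be a closed acceptance region that is a lower set, meaning that $x\in A$ and $x'\le x$ imply $x'\in A$. Let $A^-$ be the closure of $\{y\in\R^{n-1}:(y,s)\in A\text{ for some }s\}$. It is the acceptance region for the first $n-1$ inputs as $P_n\to1$. Write $\one$ for a vector of ones. We say that the test \emph{discards large $p$-values} if, for every $y\in A^-$ and every $\mu>0$,
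\begin{equation}\label{eq.flat}
(y-e^{\mu s}\one,\,s)\in A\quad\text{for all sufficiently negative }s.
\end{equation}
This holds for every such test that ignores the values of $p$-values above a cutoff. It also holds for Fisher's rule, because $L(s)$ vanishes faster than any exponential as $s\to-\infty$.

\begin{theorem}\label{thm.flat}
If a test discards large $p$-values and is admissible under (\ref{eq.sig}), then $A^-$ is a soft region in $\R^{n-1}$.
\end{theorem}

The theorem assumes no particular form for the statistic. As soon as one input is discarded, an admissible test must be an omnibus soft-thresholding test of the remaining $z$-scores. For sums, this determines the whole test.

\begin{corollary}\label{cor.flat}
Let $n\ge3$. Let $\psi$ be convex and nondecreasing, with $\psi(s)=o(e^{\mu s})$ as $s\to-\infty$ for every $\mu>0$. The test that rejects when $\sum_i\psi(X_i)>w$ is admissible under (\ref{eq.sig}) if and only if its acceptance region is $\{W_t\le w'\}$ for some $t\in\R$ and $w'\ge0$. In particular, Fisher's rule, the harmonic mean rule $\sum_i1/P_i$, and soft TFisher with $w>0$ are inadmissible. The same holds for soft oTFisher on a finite grid with positive critical values.
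\end{corollary}

Table~\ref{tab} summarizes the conclusions. Its first column follows from the classical criterion.

\begin{table}[h]\centering
\begin{tabular}{lccc}\toprule
Test & Unrestricted means & Model (\ref{eq.gen}) & Model (\ref{eq.sig})\\\midrule
Soft-thresholding of $z$-scores, and omnibus & yes & yes & yes\\
Fisher, soft TFisher, soft oTFisher & yes & yes & no\\
RTP with $2\le k<n$ & yes & no & no\\
TPM, Simes, higher criticism, Berk--Jones & no & no & no\\\bottomrule
\end{tabular}
\caption{Admissibility for $n\ge3$, apart from the degenerate cases noted in Corollaries~\ref{cor.gen} and \ref{cor.flat}.}\label{tab}
\end{table}

\section{Statistical Power Comparison for Signal Detection}\label{sec.power}

Inadmissibility alone does not say how much power is lost. Consider a TFisher test with fixed $\tau_1\le\tau_2$, so that $\psi_0$ is nondecreasing. This includes Fisher's rule, TPM and soft TFisher. Let $Z\sim N(0,1)$, $\ip fg=Ef(Z)g(Z)$ and $z=\bar\Phi^{-1}(\alpha)$. Let $\psi$ be $\psi_0$ standardized to mean 0 and variance 1 under $H_0$. Put
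\[
s_\mu(x)=e^{\mu x-\mu^2/2}-1,\qquad\Delta(\mu)=\ip\psi{s_\mu}=E\psi(\mu+Z).
\]
At $\epsilon=h/\sqrt n$, the power of the size-$\alpha$ TFisher test tends to $\bar\Phi(z-h\Delta(\mu))$. Let $\mathcal C$ be the cone of finite nonnegative combinations of the $s_\mu$, $\mu>0$, and define
\[
\rho=\sup\{\ip\psi v:\ v\in\mathcal C,\ \|v\|=1\}.
\]

The competing test has the form (\ref{eq.Asig}), with $\pi$ supported on $\{\epsilon=0\}$, so it is admissible. For $\xi\in\mathcal C$ with $\|\xi\|=1$, it accepts on
\begin{equation}\label{eq.new}
A'_n=K_b\cap\Big\{\sum_{i=1}^n\xi(x_i)\le z'_n\sqrt n\Big\},\qquad B_k=E_0S_k(X)+2\sqrt{k\log n},
\end{equation}
where $z_n'$ makes the size equal to $\alpha$.

\begin{theorem}\label{thm.gain}
Fix $\alpha\in(0,1)$ and $\tau_1\le\tau_2$.
\begin{enumerate}
\item[(a)] We have $0<\rho<1$. Moreover, $\rho^2\le128/\bar\Phi^{-1}(\tau_1)$ when $\tau_1<1/2$.
\item[(b)] For every $\gamma\in(1,1/\rho)$ there are $\xi$ and $n_0$ such that, for all $n\ge n_0$, the test (\ref{eq.new}) has strictly higher power than the size-$\alpha$ TFisher test at every $(\epsilon,\mu)\in(0,1]\times(0,\infty)$. For all $h,\mu>0$, its limiting power at $(h/\sqrt n,\mu)$ is at least $\bar\Phi(z-\gamma h\Delta(\mu))$.
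\item[(c)] If $\gamma>1/\rho$, no sequence of size-$\alpha$ tests has that limiting power for all $h,\mu>0$.
\end{enumerate}
\end{theorem}

Thus $1/\rho^2$ is the supremum of the gains in Pitman efficiency that are available at all signal strengths simultaneously. It can be approached without losing power at any alternative, and it tends to infinity as $\tau_1\to0$. The sum in (\ref{eq.new}) provides the gain near $H_0$. The soft region uses at most $1/n$ of the level and secures the comparison far from $H_0$. Its role resembles that of the likelihood ratio test in \citet{Hoeffding} and of the power enhancement component of \citet{Fan}, but here the domination is exact at finite $n$.

\section{Discussion}\label{sec.disc}

Soft-thresholding arises from the mixture model itself. It gives the only convex truncation sets in the minimal complete class for signal detection, and it generates all admissible tests under arbitrary effect sizes. Hard and rank truncation are inadmissible in both models. The logarithmic scale of Fisher and TFisher is justified when the effect sizes vary arbitrarily, but not when the signals share one strength.

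Admissibility is a minimal requirement. For soft-thresholding of $z$-scores it is certified by very strong signals, so it does not imply local efficiency. Theorem~\ref{thm.gain} suggests using a soft region together with a smooth sum. We have not evaluated $n_0$ or $\rho$ numerically, and for Fisher's rule itself the gain may be small. For small $n$ the dominating tests are obtained by compactness and have no closed form here. Theorem~\ref{thm.null} holds for any independent uniform $p$-values, but the admissibility results concern independent one-sided Gaussian inputs. Two-sided inputs, dependent inputs, and Fisher's rule under (\ref{eq.sig}) with $n=2$ are left open.

\section{Supplementary Materials}

\subsection{Auxiliary Lemmas}

The next two lemmas adapt standard arguments of \citet{Wald} and \citet{Stein}. For a function $\psi$ we write $\Psi(x)=\sum_i\psi(x_i)$. We will also use the fact that two closed lower sets that agree almost everywhere are equal, since each is the closure of its interior.

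\begin{lemma}\label{lem.limit}
In either model, let $\phi$ have size $\alpha$. There are regions $A_m=\{M_m\le c_m\}$, where $M_m$ is a finite convex combination of likelihood ratios $\Lambda_\theta$ with finitely supported effect distributions, such that the following hold. The functions $g_m$ defined by $M_m(x-g_m(x)\one)=c_m$ converge locally uniformly to a function $g$. The set $A=\{g\le0\}$ is a closed lower set with boundary $\{g=0\}$, and $I_{A_m}\to I_A$ almost everywhere. The test that accepts on $A$ is at least as good as $\phi$.
\end{lemma}

\begin{proof}
Choose finitely supported alternatives $\theta_1,\theta_2,\dots$ whose laws are dense in total variation. As $\phi'$ ranges over all tests of size at most $\alpha$, the vectors $(E_{\theta_j}(\phi'-\phi))_{j\le m}$ form a convex set containing 0, which is compact by weak compactness of tests. Choose $\phi_m$ to maximize the smallest coordinate, and let $v\ge0$ be the maximum. Separating this set from $(v,\infty)^m$ shows that $\phi_m$ is most powerful against a mixture of $\theta_1,\dots,\theta_m$. The likelihood ratio $M_m$ of the mixture is positive, continuous and strictly increasing. By the Neyman--Pearson lemma, $\phi_m$ accepts on a set $A_m=\{M_m\le c_m\}$ of null probability $1-\alpha$.

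Each $g_m$ is nondecreasing and satisfies $g_m(x+s\one)=g_m(x)+s$, so it is 1-Lipschitz in the maximum norm. Since $P_0(g_m\le0)=1-\alpha$, the values $g_m(0)$ are bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $g$ with the same properties. The set $\{g=0\}$ meets each line parallel to $\one$ once, so it is null. Hence $I_{A_m}\to I_A$ almost everywhere. The limit test has size $\alpha$ and has at least the power of $\phi$ at each $\theta_j$, and therefore at every $\theta$.
\end{proof}

\begin{lemma}\label{lem.stein}
Let $\phi$ accept on $A$, let $\phi'$ be at least as good, and put $D=\phi'-\phi$. Then $E_0D=0$. Under (\ref{eq.gen}), if $\psi$ is a nonconstant maximum of finitely many nondecreasing affine functions and $A\subseteq\{\Psi\le w\}$, then $D=0$ almost everywhere on $\{\Psi>w\}$. Under (\ref{eq.sig}) the same holds for $\Psi=W_t$, $-\infty\le t<\infty$.
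\end{lemma}

\begin{proof}
The null law is a limit of alternatives, so $E_0D=0$. Write $\psi(u)=\max_{j\le r}(p_ju+q_j)$ and $f_N(u)=\sum_je^{N(p_ju+q_j)}$, so that $e^{N\psi}\le f_N\le re^{N\psi}$. The product $\prod_if_N(x_i)$ is a positive multiple of $\Lambda_G$ for a distribution $G$ with atoms at the points $Np_j$. When $\Psi=W_t$, this alternative belongs to (\ref{eq.sig}). Since $D\le0$ outside $A$, for every $\delta>0$,
\[
0\le E_0\Big[D\prod_if_N(X_i)\Big]\le r^ne^{Nw}-e^{N(w+\delta)}E_0\big[|D|;\ \Psi>w+\delta\big].
\]
Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

For each of Theorems~\ref{thm.gen} and \ref{thm.sig} it suffices to prove two statements.
\begin{enumerate}
\item[(U)] If $\phi$ has the stated form and $\phi'$ is at least as good, then $\phi'=\phi$ almost everywhere.
\item[(L)] The limit region of Lemma~\ref{lem.limit} has the stated form.
\end{enumerate}
Indeed, (U) gives admissibility. By (L), for any test $\phi$ some test of the stated form is at least as good. Either it dominates $\phi$, or the two have equal size and power, and then they coincide by (U).

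\subsection{Proofs for Lemmas and Theorems}

\subsubsection{Proof of Lemma \ref{lem.soft}}

For finite $t$ we have $W_t(x)=\max_{0\le k\le n}\{S_k(x)-kt\}$, with $S_0=0$. A nonempty intersection with finite thresholds therefore has all $w_j\ge0$, and it equals $\{S_k\le B_k,\ 1\le k\le n\}$ with finite $B_k=\inf_j(w_j+kt_j)$. This infimum is concave on $\{0,\dots,n\}$. It stays concave when its value at $0$ is lowered to $B_0=0$, and when $B_n$ is lowered by a constraint on $W_{-\infty}$. Thus its increments $b_k$ are nonincreasing. Conversely, $W_t(b)+kt\ge B_k$ with equality at $t=b_k$, so $K_b=\bigcap_t\{W_t\le W_t(b)\}$. \qed

\subsubsection{Proof of Theorem \ref{thm.null}}

By continuity we may assume that $b$ is strictly decreasing. Let $K_{ij}$ be the set $K_{(b_i,\dots,b_j)}$. Let $\Pi_{ij}$ be its subset with coordinate sum $b_i+\dots+b_j$, which is the permutohedron of $(b_i,\dots,b_j)$. For $|I|=k$,
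\begin{equation}\label{eq.face}
y\in K_{ij}\ \text{ and }\ y(I)=k\bar b_{i,i+k-1}
\quad\Longleftrightarrow\quad
y_I\in\Pi_{i,i+k-1}\ \text{ and }\ y_{I^c}\in K_{i+k,j}.
\end{equation}
For the forward direction, apply the constraints to subsets and supersets of $I$. For the converse, $y(J)=y(J\cap I)+y(J\setminus I)$ is at most a sum of $|J|$ distinct entries of $(b_i,\dots,b_j)$.

We first check that $V_{ij}$ is the volume of $\Pi_{ij}$, measured in $r-1$ of its $r$ coordinates. This is the usual pyramid decomposition; see \citet{Postnikov} for other formulas. By (\ref{eq.face}), the facet indexed by $I$ is $\Pi_{i,i+k-1}\times\Pi_{i+k,j}$. Use as coordinates $y(I)$, $k-1$ entries of $y_I$ and $r-k-1$ entries of $y_{I^c}$, a change of variables that preserves volume. The height of the facet above the center $\bar b_{ij}\one$ is then $k(r-k)(\bar b_{i,i+k-1}-\bar b_{i+k,j})/r$. Each pyramid has volume equal to base times height divided by $r-1$. Since $\binom rk\frac{k(r-k)}{r(r-1)}=\binom{r-2}{k-1}$, summing gives (\ref{eq.V}).

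Now take $j=n$ and $r=n-i+1$. For $c\ge0$ let $Q_i(c)=P(Y-c\one\in K_{in})$, where $Y$ has $r$ i.i.d.\ standard exponential coordinates, and let $Q_{n+1}=1$. Then $Q_i$ is the distribution function of
\[
\max_{I\ne\emptyset}\{y(I)/|I|-\bar b_{i,i+|I|-1}\}\quad\text{at }y=Y .
\]
The maximizer is almost surely unique. It is $I$, with maximum $s$, exactly when $Y-s\one$ satisfies (\ref{eq.face}). For $s>0$ the set $\Pi_{i,i+k-1}+s\one$ lies in the positive orthant, and the density of $Y_I$ on it is the constant $\exp\{-k(\bar b_{i,i+k-1}+s)\}$. The change of variable from $Y(I)$ to $s$ has Jacobian $k$. Hence
\[
1-Q_i(c)=\sum_{k=1}^rk\binom rkV_{i,i+k-1}\int_c^\infty e^{-k(\bar b_{i,i+k-1}+s)}Q_{i+k}(s)\,ds .
\]
Use downward induction on $i$, the identity $\frac kl\binom rk\binom{r-k}{l-k}=\binom rl\binom{l-1}{k-1}$, and (\ref{eq.C}). This gives
\[
Q_i(c)=\sum_{l=0}^r\binom rlC_{i,i+l-1}\exp\{-(b_i+\dots+b_{i+l-1})-lc\}.
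\]
Take $i=1$ and $c=0$. \qed

\subsubsection{Proof of Theorem \ref{thm.gen}}

\emph{Proof of (U).} By the Lindel\"of property we may take the intersection (\ref{eq.Agen}) to be countable, and we may drop constant $\psi_j$. Each $\psi_j$ is an increasing limit of finite maxima of its supporting lines. Applying Lemma~\ref{lem.stein} to these minorants gives $D=0$ almost everywhere outside $A$. On $A$ we have $D\ge0$, and $E_0D=0$. Hence $D=0$ almost everywhere.

\emph{Proof of (L).} We show that the limit region $A$ has the following property.
\begin{enumerate}
\item[(S)] For every $y\in\partial A$ there is a maximum $\psi$ of $n$ nondecreasing affine functions, with slope 1 on $[\max_iy_i,\infty)$, such that $\Psi\le\Psi(y)$ on $A$.
\end{enumerate}
Let $y^m=y-g_m(y)\one$, so that $M_m(y^m)=c_m$ and $y^m\to y$. Write $M_m(x)=\sum_jp_j\prod_if_j(x_i)$, where $f_j(u)=\int e^{\mu u-\mu^2/2}G_j(d\mu)$. Each $\log f_j$ is convex with a positive derivative. Let $q_j=p_j\prod_if_j(y_i^m)/c_m$ be the posterior weights at $y^m$, and put $\psi_m=\sum_jq_j\log f_j$. By Jensen's inequality, for $x\in A_m$,
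\[
1\ge M_m(x)/M_m(y^m)\ge\exp\{\Psi_m(x)-\Psi_m(y^m)\}.
\]
Thus $\Psi_m\le\Psi_m(y^m)$ on $A_m$. This inequality is preserved when $\psi_m$ is replaced by the maximum of its tangents at $y^m_1,\dots,y^m_n$. It is also preserved when that function is normalized to have value 0 and slope 1 at $\max_iy^m_i$. The $n$ tangents now have slopes in $[0,1]$ and bounded intercepts, so they converge along a subsequence. Every interior point of $A$ lies in $A_m$ for large $m$. Passing to the limit, and then to the closure, proves (S).

If $x\notin A$, apply (S) at $y=x-g(x)\one$. Then $\Psi(x)\ge\Psi(y)+g(x)>\Psi(y)$. Hence $A$ is the intersection of the sets $\{\Psi\le\Psi(y)\}$. Finally, $\psi$ has at most $n-1$ kinks, so up to a constant $\Psi$ is a nonnegative combination of $W_{-\infty}$ and at most $n-1$ other $W_t$. \qed

\subsubsection{Proof of Corollary \ref{cor.gen}}

An admissible region $A$ is a convex symmetric lower set. Suppose that, in an open box meeting the hyperplane $\{x_i=u\}$, the test accepts for $x_i<u$ and rejects for $x_i>u$. Convexity gives $A\subseteq\{x_i\le u\}$, and symmetry gives
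\begin{equation}\label{eq.box}
A\subseteq\{\max_lx_l\le u\}.
\end{equation}

(a) The functions $L(x)$, $(L(x)-t)_+$ and $(x-t)_+$ are convex and nondecreasing, which proves all the positive statements. Now let $\tau_1<1$, $u=\bar\Phi^{-1}(\tau_1)$, and let $j=\log(\tau_2/\tau_1)\ne0$ be the jump of $\psi_0$ at $u$.

Suppose $j>0$. If $w\le j$, the test is a minimal $p$-value test. Otherwise choose $x_1>u$ with $w-j<\psi_0(x_1)<w$, and $x_3,\dots,x_n<u$. Near this point the decision changes as $x_2$ crosses $u$, so admissibility would imply (\ref{eq.box}). This is impossible, because an open set of points with $x_1>u$ is accepted.

Suppose $j<0$. Since $\alpha<1$, we have $w>nj$. We can therefore choose $x_i>u$ for $i\ne2$ with $w<\sum_{i\ne2}\psi_0(x_i)<w-j$. The test accepts for $x_2$ slightly above $u$ and rejects for $x_2<u$. Its acceptance region is thus not equivalent to a lower set.

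(b) The RTP region $A=\{S_k(L(x_1),\dots,L(x_n))\le B\}$ is a closed lower set. If it is admissible, it equals its limit region from Lemma~\ref{lem.limit}, so it satisfies (S). Take $y\in\partial A$ with $y_1>\dots>y_n$, and the corresponding $\psi$. Raising $y_{k+1}$ to $y_k$ keeps the point in $A$, so $\psi(y_k)\le\psi(y_{k+1})$. Being convex and nondecreasing, $\psi$ is constant on $(-\infty,y_k]$. Now lower $y_k$ slightly and raise $y_1$ so that $L(y_1)+L(y_k)$ is unchanged. The point stays in $A$ and $\Psi$ increases, which contradicts (S).

(c) The test accepts when the $k$th largest coordinate is at most $b_k$ for every $k$, and we may take $\infty\ge b_1\ge\dots\ge b_n>-\infty$. If the $b_k$ are not all equal, let $k$ be the first index with $b_k<b_1$. Choose $x_1,\dots,x_{k-1}\in(b_k,b_1)$ and $x_{k+1},\dots,x_n<b_n$. The decision changes as $x_k$ crosses $b_k$, but (\ref{eq.box}) fails for $u=b_k$. \qed

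\subsubsection{Proof of Theorem \ref{thm.sig}}

\emph{Proof of (U).} The region $K$ is a countable intersection of sets $\{W_t\le w\}$. By Lemma~\ref{lem.stein}, $D=0$ almost everywhere outside $K$, and $E_0D=0$. If $\pi=0$, then $A=K$ and $D\ge0$, so $D=0$.

Let $\pi\ne0$. We have $E_0[DR_\theta]\ge0$ when $\epsilon\mu>0$, and by continuity on all of $\Theta$. For $N\ge1$ put $T^N=\int_{\mu\le N}R_\theta\,d\pi$. Then $E_0[D(T^N-c)]\ge0$ and $T^N\uparrow T_\pi$. On $A$ we have $T^1\le T^N\le c$, so dominated convergence applies. Outside $A$ we have $D\le0$, so monotone convergence applies. Hence $E_0[D(T_\pi-c)]\ge0$, with the convention $0\cdot\infty=0$. The integrand is nonpositive on $A$ and on $K\setminus A$, and it vanishes outside $K$. Thus $D=0$ almost everywhere on $\{T_\pi\ne c\}$. The set $\{T_\pi=c\}$ is null, because $T_\pi$ is strictly increasing where it is finite.

\emph{Proof of (L).} Write the regions of Lemma~\ref{lem.limit} as $A_m=\{T_m\le c_m\}$, where $T_m=T_{\pi_m}$, $\pi_m$ is finitely supported, and $c_m$ now denotes a new constant.

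\emph{Step 1: normalization.} Choose $s_0$ so that $x^1=(s_0+1)\one$ is interior to $A$, and put $x^0=s_0\one$. For large $m$ we have $T_m(x^0)<T_m(x^1)\le c_m$. Rescale $\pi_m$ and $c_m$ so that $c_m-T_m(x^0)=1$. Then
\[
\int\{R_\theta(x^1)-R_\theta(x^0)\}\,d\pi_m\le1 .
\]
The integrand is continuous and positive on $\Theta$, so the $\pi_m$ are uniformly bounded on compact sets. For $\mu\ge1$ the integrand is at least $(e-1)R_\theta(x^0)$, so $T_m(x^0)$ and $c_m$ are bounded. Along a subsequence, $\pi_m\to\pi$ vaguely and $c_m\to c$.

\emph{Step 2: the truncation set.} Define
\[
J_{m,k}(s)=\int_{\mu\ge1}a_k(\theta)\,\mu^{-1}e^{\mu s}\,d\pi_m,\qquad k=1,\dots,n .
\]
For each $x$, the difference $T_m(x)-\sum_{I\ne\emptyset}J_{m,|I|}(x(I))$ is bounded in $m$. Pass to a subsequence along which $J_{m,k}(s)$ converges in $[0,\infty]$ for all $k$ and all rational $s$. Put
\[
B_k=\sup\{s:\sup_mJ_{m,k}(s)<\infty\},\qquad K=\{x:S_k(x)\le B_k,\ 1\le k\le n\}.
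\]
Since $T_m(x^1)$ is bounded, $k(s_0+1)\le B_k\le\infty$, and $x^0$ is interior to $K$. If $x\notin K$, then $T_m(x)\to\infty$. If $s<s'<B_k$, the part of $J_{m,k}(s)$ coming from $\mu>N$ is at most $e^{-N(s'-s)}\sup_mJ_{m,k}(s')$. Vague convergence therefore gives $T_m(x)\to T_\pi(x)<\infty$ in the interior of $K$.

The boundary of $K$ is null. So is $\{T_\pi=c\}$: this was noted above for $\pi\ne0$, and for $\pi=0$ we have $c=1+T_\pi(x^0)=1$. Hence $A=K\cap\{T_\pi\le c\}$ almost everywhere. By Fatou's lemma $T_\pi$ is lower semicontinuous, so both sides are closed lower sets, and they are equal.

\emph{Step 3: $K$ is a soft region.} The binomial form of the weights gives $a_k^2=a_{k-1}a_{k+1}$ for $2\le k\le n-1$. By the Cauchy--Schwarz inequality,
\[
J_{m,k}\big((s+s')/2\big)^2\le J_{m,k-1}(s)\,J_{m,k+1}(s'),
\]
and so $2B_k\ge B_{k-1}+B_{k+1}$ for these $k$. If $B_1=\infty$, it follows that $B_k=\infty$ for all $k<n$, and $K$ is $\R^n$ or $\{W_{-\infty}\le B_n\}$. If $B_1<\infty$, replacing $B_k$ by $\min(B_k,kB_1)$ does not change $K$. With $B_0=0$, the new sequence is finite and concave on $\{0,\dots,n\}$. Thus $K=K_b$ for some $b$, and Lemma~\ref{lem.soft} applies. \qed

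\subsubsection{Proof of Theorem \ref{thm.flat}}

Write $A=K\cap\{T\le c\}$, with $T=T_\pi$ finite in the interior of $K$. By Lemma~\ref{lem.soft}, the projection $K^-$ is either $\R^{n-1}$ or $K_{(b_1,\dots,b_{n-1})}$, so it is a soft region. We have $A^-\subseteq K^-$, the set $A^-$ has interior points, and the interior of $K^-$ is connected. To prove $A^-=K^-$, it is therefore enough to show that no $y\in\partial A^-$ is interior to $K^-$.

Suppose there is such a point. Choose $\delta>0$ and $s_0\le0$ so that $(y+\delta\one,s_0)$ is interior to $K$. For $0<\delta'\le\delta$ and $s\le s_0$, the point $(y+\delta'\one,s)$ lies in $K\setminus A$, so $T>c$ there. It follows that $\pi\ne0$ and, by continuity, that $T(y,s)\ge c$ for all $s\le s_0$.

Choose $\mu_0$ with $\pi\{\mu\le\mu_0\}>0$. We have $\partial_sR_\theta(y,s)=e^{\mu s}r(\theta)$, where $r$ is continuous and positive on $\Theta$. Hence there is $\kappa>0$ such that
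\begin{equation}\label{eq.lower}
T(y,s)-c\ \ge\ T(y,s)-T(y,s-1)\ \ge\ \kappa e^{\mu_0s},\qquad s\le s_0 .
\end{equation}
On the other hand, put $\eta=e^{(\mu_0+1)s}$. For very negative $s$, (\ref{eq.flat}) gives $T(y-\eta\one,s)\le c$. By convexity and monotonicity of $T$,
\[
T(y,s)-c\le T(y,s)-T(y-\eta\one,s)\le\frac\eta\delta\{T(y+\delta\one,s_0)-c\}.
\]
This contradicts (\ref{eq.lower}) as $s\to-\infty$. \qed

\subsubsection{Proof of Corollary \ref{cor.flat}}

Sufficiency follows from Theorem~\ref{thm.sig}. For necessity, note that $\psi\ge0$. If $w=0$ the test is a minimal $p$-value test, so assume $w>0$. Let $y\in\R^{n-1}$ satisfy $\sum_i\psi(y_i)\le w$. The left derivative of $\psi$ is positive wherever $\psi>0$. Hence there is $\kappa>0$ such that $\sum_i\psi(y_i-\eta)\le w-\kappa\eta$ for all small $\eta>0$. Together with the assumption on $\psi$, this shows that $A^-=\{\sum_{i<n}\psi(y_i)\le w\}$ and that (\ref{eq.flat}) holds.

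If the test is admissible, $A^-$ is a soft region by Theorem~\ref{thm.flat}. It is bounded above in each coordinate, so it is some $K_b$. Since $n-1\ge2$, we may project on two coordinates and take closures:
\[
\{(u,v):\psi(u)+\psi(v)\le w\}=\{(u,v):\max(u,v)\le b_1,\ u+v\le b_1+b_2\}.
\]
Letting $v\to-\infty$ gives $\psi(b_1)=w$, and the point $(b_1,b_2)$ then gives $\psi(b_2)=0$. On the boundary segment we have $\psi(u)+\psi(b_1+b_2-u)=w$ for $b_2\le u\le b_1$. A convex function lies below its chord, so this equality forces $\psi$ to be linear on $[b_2,b_1]$. Thus $\psi$ is proportional to $(u-b_2)_+$ on $(-\infty,b_1]$, and $A=\{W_{b_2}\le b_1-b_2\}$.

The functions $L$, $1/\bar\Phi-1$ and $(L-t)_+$ satisfy the assumptions and are strictly convex where positive, so their tests are inadmissible. For oTFisher, the first paragraph applies to each of the finitely many constraints, so (\ref{eq.flat}) holds. The projection on two coordinates is $\{(L(u),L(v))\in K_{(b_1,b_2)}\}$, with $b$ as in Section~\ref{sec.null}. Since all $w_j>0$, we have $B_2<2B_1$. The boundary then contains an arc of the curve $L(u)+L(v)=B_2$, so $A^-$ is not a soft region. \qed

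\subsubsection{Proof of Theorem \ref{thm.gain}}

We use $\ip{s_a}{s_\mu}=e^{a\mu}-1$. The function $\psi$ is nondecreasing, bounded below, and asymptotic to a positive multiple of $x^2$ at $+\infty$. Consequently $\Delta(\mu)\asymp\mu+\mu^2$ on $(0,\infty)$, and $\psi(\mu+Z)/\Delta(\mu)\to1$ in $L^1$ as $\mu\to\infty$.

\emph{Part (a).} We have $\rho>0$ because $\Delta>0$. If $\rho=1$, then $\psi$ is an almost everywhere limit of elements $v\in\mathcal C$. For each of them, $v(x+1)-v(x)$ is log-convex. Hence $q(x)=\psi(x+1)-\psi(x)$ satisfies $q(x)^2\le q(x-1)q(x+1)$ along some progression $x_0+\mathbb Z$. Since $q>0$ for large $x$, it is positive along the whole progression and decays at most exponentially at $-\infty$. This contradicts $q(x)=O(\Phi(x+1))$.

For the bound, let $x=2a>0$ and $r=e^{a\mu-\mu^2/2}\le\min(e^{a\mu},e^{a^2/2})$. Then
\[
s_\mu(x)=r(e^{a\mu}-1)+(r-1)\le2e^{a^2/2}\ip{s_a}{s_\mu}.
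\]
For a unit vector $v\in\mathcal C$, the Cauchy--Schwarz and Mills inequalities give $v(x)\le2e^{x^2/4}\le2\{x\bar\Phi(x)\}^{-1/2}$. With $u=\bar\Phi^{-1}(\tau_1)>0$ and $j=\log(\tau_2/\tau_1)\ge0$,
\[
\ip{\psi_0}v\le2u^{-1/2}\int_0^{\tau_1}p^{-1/2}\log(\tau_2/p)\,dp=4(j+2)\sqrt{\tau_1/u}.
\]
Also ${\rm Var}\,\psi_0(Z)=\tau_1\{1+(1-\tau_1)(1+j)^2\}\ge\tau_1(1+j)^2/2$. Since $v$ has mean zero, $\rho^2\le128/u$.

\emph{Part (b): choice of $\xi$.} Let $\psi^*$ be the projection of $\psi$ on the closure of $\mathcal C$. Then $\|\psi^*\|=\rho$ and $\ip{\psi^*}{s_\mu}\ge\Delta(\mu)$ for all $\mu$. Given $\eta>0$, choose $\mu_1$ so that $\eta(e^\mu-1)\ge\Delta(\mu)$ for $\mu\ge\mu_1$. Then choose $v\in\mathcal C$ with $\|v-\psi^*\|\le\eta$ and $\|v-\psi^*\|\,\|s_\mu\|\le\eta(e^\mu-1)$ for $0<\mu\le\mu_1$. The function $v+\eta s_1$ has norm at most $\rho+3\eta$, and its inner product with every $s_\mu$ is at least $\Delta(\mu)$. Let $\xi$ be its normalization. For small $\eta$,
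\begin{equation}\label{eq.xi}
\ip\xi{s_\mu}\ge\gamma\Delta(\mu)\qquad\text{for all }\mu>0 .
\end{equation}
The function $\xi$ is increasing and bounded below, grows exponentially, and has all Gaussian moments.

\emph{Part (b): preliminary bounds.} The sequence $B_k$ in (\ref{eq.new}) is concave. Since $S_k$ is $\sqrt k$-Lipschitz, Gaussian concentration gives $P_0(X\notin K_b)\le n\cdot n^{-2}$. The bound $E_0S_k\le\{2k\log\binom nk\}^{1/2}$, together with $\log n\le k\log(en/k)$, gives
\begin{equation}\label{eq.Bk}
B_k\le4k\sqrt{\log(en/k)} .
\end{equation}
If $\ell$ is convex and nondecreasing, weak majorization gives $\sum_i\ell(x_i)\le\sum_i\ell(b_i)$ on $K_b$ \citep{MOA}. The $b_i$ exceed the expected null order statistics by a total of $2\sqrt{n\log n}$. If $\ell$ is also $\mu$-Lipschitz, Jensen's inequality therefore yields
\begin{equation}\label{eq.guard}
\sum_i\ell(x_i)\le nE\ell(Z)+2\mu\sqrt{n\log n},\qquad x\in K_b .
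\end{equation}
Let $A_n=\{\sum_i\psi(x_i)\le z_n\sqrt n\}$ be the TFisher acceptance region. For large $n$, both $z_n$ and $z_n'$ can be chosen to give size exactly $\alpha$. By the Berry--Esseen theorem, both equal $z+O(n^{-1/2})$.

We use two standard facts. First, let $\zeta_{n1},\dots,\zeta_{nn}$ be i.i.d.\ and centered, with variance tending to 1 and $\sup_nEe^{\lambda_0|\zeta_{n1}|}<\infty$ for some $\lambda_0>0$. If $d_n\to\infty$ and $d_n=o(\sqrt n)$, the G\"artner--Ellis theorem \citep{DZ} gives
\begin{equation}\label{eq.MD}
\log P\Big(\sum_i\zeta_{ni}\le-d_n\sqrt n\Big)=-(1+o(1))\,d_n^2/2 .
\end{equation}
By Chernoff's inequality, the upper bound in (\ref{eq.MD}) remains valid if the exponential moment condition is replaced by a uniform lower bound and bounded third moments. Second, the data processing inequality for the Kullback--Leibler divergence gives
\begin{equation}\label{eq.KL}
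\log P(A)\ge-\{{\rm KL}(Q\|P)+\log2\}/Q(A).
\end{equation}

Suppose that $P_{\theta_n}(A'_n)\ge P_{\theta_n}(A_n)$ for infinitely many $n$, where $\theta_n=(\epsilon,\mu)$ depends on $n$. Passing to subsequences, we may assume that one of the following six cases holds. Each leads to a contradiction.

\emph{Part (b): bounded $\mu$.} Assume that $\theta_n$ converges in $\Theta$, and put $d_n=\sqrt n\,\epsilon\Delta(\mu)$.

\emph{Case 1: $d_n$ is bounded.} Put $h_n=\sqrt n\,\epsilon\|s_\mu\|$ and $v_n=s_\mu/\|s_\mu\|$. We may assume $h_n\to h_*<\infty$. Also $v_n\to v$ in $L^2$, where $v(x)=x$ if $\mu\to0$. By (\ref{eq.xi}), $\ip\xi v\ge\gamma\ip\psi v>0$. The likelihood ratio is $\prod_i\{1+h_nv_n(X_i)/\sqrt n\}$. If $h_*>0$, Le Cam's third lemma gives
\[
P_{\theta_n}(A'_n)\to\Phi(z-h_*\ip\xi v)<\Phi(z-h_*\ip\psi v)=\lim P_{\theta_n}(A_n).
\]
This also proves the statement about limiting power. If $h_*=0$, orthogonality of the terms in the expanded product gives
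\begin{equation}\label{eq.L2}
\Big\|\Lambda_{\theta_n}-1-h_nn^{-1/2}\sum_iv_n(X_i)\Big\|^2_{L^2(P_0)}\le e^{h_n^2}-1-h_n^2 .
\end{equation}
By the bivariate central limit theorem and uniform integrability, $\{P_{\theta_n}(A_n)-(1-\alpha)\}/h_n\to-\varphi(z)\ip\psi v$. Since $P_0(K_b)\to1$, the same ratio for $A'_n$ tends to the smaller number $-\varphi(z)\ip\xi v$.

\emph{Case 2: $d_n\to\infty$ and $d_n=o(\sqrt n)$.} Here $\epsilon\|s_\mu\|\to0$, so the variances of $\psi(X_1)$ and $\xi(X_1)$ under $\theta_n$ tend to 1. By (\ref{eq.xi}) and (\ref{eq.MD}),
\[
\log P_{\theta_n}(A_n)=-(1+o(1))\,d_n^2/2,\qquad\log P_{\theta_n}(A'_n)\le-(\gamma^2+o(1))\,d_n^2/2 .
\]

\emph{Case 3: $\theta_n\to(\epsilon_*,\mu_*)$ with $\epsilon_*\mu_*>0$.} Let $\ell=\log(1+\epsilon_*s_{\mu_*})$. The function $\log(1+\epsilon s_\mu)$ is convex, nondecreasing and $\mu$-Lipschitz. Bounding $\Lambda_{\theta_n}$ on $K_b$ by (\ref{eq.guard}) gives
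\[
\limsup n^{-1}\log P_{\theta_n}(A'_n)\le E\ell(Z).
\]
The functions $1,\ell,\psi$ are linearly independent, because they grow at different rates. So there is a bounded $f$ with $\ip f1=0$ and $\ip f\psi<0<\ip f\ell$. For small $\eta>0$, let $Q$ have density $(1+\eta f)\varphi$. Then $Q^n(A_n)\to1$, and (\ref{eq.KL}) gives
\[
\liminf n^{-1}\log P_{\theta_n}(A_n)\ge E\ell(Z)+\eta\ip f\ell-O(\eta^2)>E\ell(Z).
\]

\emph{Part (b): $\mu\to\infty$.} Condition on the number of signals. Both regions are symmetric, and they have equal probability when there is no signal. Hence for some $k=k_n\ge1$ we have $P_*(A'_n)\ge P_*(A_n)$, where under $P_*$ the first $k$ inputs have mean $\mu$ and the others have mean 0. Put
\[
d_n=k\Delta(\mu)/\sqrt n,\qquad U=n^{-1/2}\sum_{i\le k}\psi(X_i),\qquad U'=n^{-1/2}\sum_{i\le k}\xi(X_i).
\]
Then $E_*|U-d_n|=o(d_n)$.

\emph{Case 4: $d_n$ is bounded.} Here $n^{-1/2}\le kn^{-1/2}=o(d_n)$. The Berry--Esseen theorem for the last $n-k$ inputs gives
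\[
P_*(A_n)=E_*\Phi(z-U)+o(d_n)=\Phi(z-d_n)+o(d_n).
\]
Since $\min\{\xi(\mu+Z)/\Delta(\mu),2\}\to2$ in $L^1$, it also gives
\[
P_*(A'_n)\le E_*\Phi(z-U')+o(d_n)\le\Phi(z-2d_n)+o(d_n).
\]
The two leading terms differ by at least a positive constant times $d_n$.

\emph{Case 5: $d_n\to\infty$ and $d_n=o(\sqrt n)$.} Here $k=o(n)$ and $P_*(U\le2d_n)\to1$. Applying (\ref{eq.MD}) to the last $n-k$ inputs gives $\log P_*(A_n)\ge-(2+o(1))d_n^2$. The probability that at least half of the signals fall below $\mu/2$ is at most $2^ke^{-k\mu^2/16}$. This is eventually below $e^{-8d_n^2}$, because $k\mu^2\asymp d_n\sqrt n$. Outside that event $U'\ge4d_n$ for large $n$, because $\xi$ is bounded below and $\xi(\mu/2)/\Delta(\mu)\to\infty$. The upper bound in (\ref{eq.MD}) now gives $\log P_*(A'_n)\le-(8+o(1))d_n^2$.

\emph{Case 6: $k\mu^2\ge\delta n$ for some $\delta>0$.} The likelihood ratio of $P_*$ is $\exp(\mu\sum_{i\le k}x_i-k\mu^2/2)$, so $P_*(A'_n)\le\exp(\mu B_k-k\mu^2/2)$. To obtain $P_*(A_n)>P_*(A_n')$, it is enough to find a fixed $\eta>0$ such that
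\begin{equation}\label{eq.last}
P_0\Big(X\in A_n,\ \sum_{i\le k}X_i\ge B_k+\eta k\Big)\ge e^{-o(k\mu)} .
\end{equation}

First suppose $k/n\to0$. Put $\lambda=\log(en/k)$, so that $\lambda=o(\mu)$ and $k\lambda=o(n)$. With null probability $e^{-O(k\lambda)}$, the first $k$ inputs all lie in $[4\sqrt\lambda+1,4\sqrt\lambda+2]$. By (\ref{eq.Bk}) their sum is then at least $B_k+k$, and they contribute $O(k\lambda)$ to $\sum_i\psi(X_i)$. By the central limit theorem and (\ref{eq.MD}), the other inputs bring the total below $z_n\sqrt n$ with probability at least $\exp\{-O(1+k^2\lambda^2/n)\}\ge e^{-O(k\lambda)}$. This proves (\ref{eq.last}) with $\eta=1$.

Next suppose $k/n\to q\in(0,1]$, and put $t=\bar\Phi^{-1}(q)\in[-\infty,\infty)$. Then $B_k/n\to E[Z;Z>t]$. Because $\psi$ grows quadratically, it is not in the span of $1$, $I(x>t)$ and $xI(x>t)$. So there is $f$ with $|f|<1$ such that
\[
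Ef(Z)=E[f(Z);Z>t]=0,\qquad\ip f\psi<0<E[Zf(Z);Z>t].
\]
Under i.i.d.\ sampling from $(1+f)\varphi$, the law of large numbers shows that, for some $\eta>0$, the event $\{X\in A_n,\ S_k(X)\ge B_k+\eta k\}$ has probability tending to 1. By (\ref{eq.KL}), its null probability is at least $e^{-O(n)}$. By symmetry, requiring the $k$ largest inputs to be the first $k$ costs a factor of at most $2^n$. Since $n=o(k\mu)$, (\ref{eq.last}) follows. This completes the proof of (b).

\emph{Part (c).} Suppose that size-$\alpha$ tests $\phi_n$ have the stated limiting power. Apply (\ref{eq.L2}), which is uniform in $n$, and let $h\to0$. This gives
\[
\liminf_nE_0\Big[\phi_n\,n^{-1/2}\sum_is_\mu(X_i)\Big]\ge\gamma\varphi(z)\Delta(\mu)\qquad\text{for all }\mu>0.
\]
Let $v\in\mathcal C$ be a unit vector and put $N_n=n^{-1/2}\sum_iv(X_i)$. Taking nonnegative combinations gives $\liminf E_0[\phi_nN_n]\ge\gamma\varphi(z)\ip\psi v$. On the other hand, $E_0[\phi_nN_n]\le\alpha z+E_0(N_n-z)_+\to\varphi(z)$. Taking the supremum over $v$ gives $\gamma\rho\le1$. \qed

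\end{document}
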